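# A Short Proof of the Excess-Risk Bound for Masked Discrete Diffusion under Low Complexity Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Error Analysis of Masked Discrete Diffusion under Low Complexity Structure* bounds the excess NELBO risk of a sliding-window Transformer trained by empirical risk minimization. Its proof uses likelihood ratios of Markov path measures, ReLU networks for approximate multiplication, a covering theorem for Transformers, and Dudley's chaining bound. We prove the same theorem without these tools. The chain rule of probability evaluates the loss of the true posterior. Two hidden ReLU layers compute the truncated logits exactly. One grid on the weights reduces estimation to a finite class. The only concentration result used is Hoeffding's inequality, and all constants are explicit.

## 1 Introduction

A masked diffusion model generates a sequence by filling in hidden tokens, using a network that predicts each of them from the visible ones (Sahoo et al., 2024; Shi et al., 2024). The paper named above, cited here as [EA], studies how well a one-block Transformer learns these predictions from $m$ samples. It assumes that the conditional logits are sums of low-order interactions that decay with distance. Its main result, [EA, Theorem 6.3], bounds the excess risk by a smoothing bias, an error exponentially small in the window radius $K$, and a statistical error of order $m^{-1/2}$.

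In this paper, we give an elementary proof of that theorem, based on three observations.

1. The NELBO is an autoregressive log-loss in a random order. Pointwise inequalities between predictors therefore pass directly to their losses.
2. Tokens are discrete, so an interaction is a lookup table. Attention only has to put weight $2/3$ on the correct position, after which ReLUs read the table without error.
3. In the metric entropy of the network class, the depth does not multiply the logarithm of the inverse accuracy. At the depth used in [EA], a grid as fine as the approximation error has entropy of the same order as the bound for a coarse grid. A union bound at this one scale gives the stated rate, with no factor $\log m$.

Sections 3–6 give the definitions and statements. Appendices A–C contain the complete proofs.

## 2 Related Work

[EA] contains the only earlier proof of the theorem that we know. We reuse, and prove again, three of its elementary steps: truncation by Hölder's inequality, the comparison of two softmax vectors, and the sinusoidal attention heads that it adapts from Takakura & Suzuki (2023).

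Hoogeboom et al. (2022), Shi et al. (2024) and Ou et al. (2025) identify the masked diffusion loss with the any-order autoregressive loss of Uria et al. (2014). Garg et al. (2025) derive such an identity by sorting the masking times. Lemma 6.1 is a consequence of this known identity.

Svete & Cotterell (2024) represent $n$-gram models using one hard-attention head per offset, a ReLU conjunction and a lookup table. Rounding soft attention with ReLUs is also a known device (Yang et al., 2026, Section 5.7). Theorem 4.1 applies these two ideas to patterns on boundedly many positions.

Suzuki (2019) and Schmidt-Hieber (2020) cover sparse networks by discretizing their weights, and Lemma 4.2 follows their method. Takakura & Suzuki (2023, Theorem 5.3) give the covering bound used in [EA]. However, in that bound the depth multiplies the logarithm of the inverse accuracy, which is too costly for our argument.

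Sheriff (2026) applies Hoeffding's inequality to a grid of windowed denoisers, and this is the closest precedent for our estimation step. That class is a table of size exponential in the window, and its bound retains a logarithm of the accuracy. Wu & Cai (2026) use localization to obtain faster rates for deep Transformers on mixtures of hidden Markov trees. Neither result covers the class considered here.

## 3 The Sliding-Window Transformer

**Model.** Fix an alphabet $E$ of size $Q\ge2$ and an integer $K\ge2$. Put
$$H_K=2K+1,\qquad D_K=Q+QH_K+2,\qquad \phi=2\pi/H_K .$$
Writing $e_y$ for the one-hot vector of $y\in E$, embed $Y\in E^{\mathbb Z}$ as
$$u_j=W_{\rm emb}e_{Y_j}+(0,\dots,0,\cos j\phi,\sin j\phi)^\top\in\mathbb R^{D_K}.$$
With $H_K$ heads, the output at position $j$ is
$$F_j(Y)=g\Big(u_j+\sum_h\sum_{|s|\le K}\sigma_{h,s}W_h^Vu_{j+s}\Big),\qquad 
\sigma_{h,\cdot}=\operatorname{Softmax}\Big(\big(\langle W_h^Ku_{j+s},W_h^Qu_j\rangle\big)_{|s|\le K}\Big).$$
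The head matrices are $D_K\times D_K$; smaller key and query matrices are padded with zero rows. The scalar network $g$ consists of $L_{\rm net}$ affine maps separated by ReLUs. It has hidden widths at most $W_{\rm net}$ and at most $S_{\rm net}$ nonzero parameters.

Let $\mathcal T_K$ be the class of such $F$ with all parameters in $[-B_{\rm cov},B_{\rm cov}]$, and set
$$C_{0,K}=e\,D_KH_KL_{\rm net}W_{\rm net}B_{\rm cov}.$$

**Function class and regularity.** Let $\varphi_0\equiv1,\varphi_1,\dots,\varphi_{Q-1}$ be orthonormal for a full-support probability measure $\nu$ on $E$. For finitely supported $\gamma\in\{0,\dots,Q-1\}^{\mathbb Z}$, put
$$b_\gamma(Y)=\prod_{j\in\operatorname{supp}\gamma}\frac{\varphi_{\gamma_j}(Y_j)}{\|\varphi_{\gamma_j}\|_\infty},\qquad \varrho(\gamma)=\max_{j\in\operatorname{supp}\gamma}|j|,\qquad\varrho(0)=0 .$$
Fix $\beta>0$, $\tau\in[1,\infty]$ and an integer $r\ge1$. The class $\mathcal B^{(r)}_{\beta,\tau}$ consists of the series
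$$f=\sum_{|\operatorname{supp}\gamma|\le r}d_\gamma b_\gamma\qquad\text{with}\qquad\|f\|_{\mathcal B^{(r)}_{\beta,\tau}}:=\big\|(2^{\beta\varrho(\gamma)}d_\gamma)_\gamma\big\|_{\ell^\tau}<\infty .$$
These series converge uniformly by (A.1) below. Let $\tau'$ be the conjugate exponent of $\tau$, and define
$$\kappa=\frac{r-1}{\tau'},\qquad C_1=(2Q)^r\sum_{n\ge0}(n+1)^\kappa2^{-\beta n},\qquad(\Sigma_jY)_k=Y_{j+k}.$$

## 4 Theoretical Results: Sliding-Window Transformer

Let $R_0\ge0$. Both results of this section assume that the budgets satisfy
$$L_{\rm net}\ge3,\quad W_{\rm net}\ge D_K^r,\quad S_{\rm net}\ge(r+4)D_K^r+2L_{\rm net},\quad B_{\rm cov}\ge\max\{H_K^3,\,C_1R_0\}.\tag{4.1}$$

**Theorem 4.1 (Approximation).** *If $\|f\|_{\mathcal B^{(r)}_{\beta,\tau}}\le R_0$, then $\|f\|_\infty\le C_1R_0$, and some $F\in\mathcal T_K$ satisfies*
$$\sup_j\|F_j-f\circ\Sigma_j\|_\infty\le C_1R_0(K+1)^\kappa2^{-\beta K}.$$

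Thus depth $3$ and sparsity $O(K^r)$ suffice. The corresponding bounds in [EA, Theorem 4.1] are $O(K)$ and $O(K^{r+1})$.

**Lemma 4.2 (Rounding the weights).** *For $0<\eta\le1$, the class $\mathcal T_K$ is a union of at most*
$$\big(C_{0,K}^{\,L_{\rm net}+11}/\eta\big)^{S_{\rm net}+4H_KD_K^2}$$
*sets of diameter at most $\eta$ for the distance $\sup_{j,Y}|F_j(Y)-F'_j(Y)|$.*

Both are proved in Appendix A.

## 5 Masked Diffusion Models

### 5.1 Problem Formulation

Let $P$ be a law on $[M]^L$, where $M\ge2$, and let $H(P)$ be its entropy. Let $\alpha$ be a strictly decreasing $C^1$ function on $[0,1]$ with $\alpha_0=1$ and $\alpha_1=0$. Denote by $q_t(\cdot\mid x)$ the law of $x$ after each coordinate is independently replaced by the mask $\mathtt m$ with probability $1-\alpha_t$. Put $w(t)=-\alpha_t'/(1-\alpha_t)$.

A *context* is a pair $(z,i)$ in which $z$ is a masked version of some $x\in\operatorname{supp}P$ and $z_i=\mathtt m$. A *predictor* $p$ assigns a distribution $p_i(\cdot\mid z)$ on $[M]$ to each context. The true posterior $\pi_i(\cdot\mid z)$ is the law of $X_i$, for $X\sim P$, given that $X$ agrees with the visible coordinates of $z$.

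For $x\in\operatorname{supp}P$, the NELBO loss and its risk are
$$J_p(x)=\int_0^1w(t)\sum_zq_t(z\mid x)\sum_{i:\,z_i=\mathtt m}-\log p_i(x_i\mid z)\,dt,\qquad R(p)=\mathbb E J_p(X).$$
The empirical risk $\widehat R_m(p)$ is the average of $J_p$ over $m$ independent samples from $P$.

### 5.2 Assumptions

Fix $\lambda\in(0,1)$, and put $\pi^\lambda=(1-\lambda)\pi+\lambda/M$ and $A_\lambda=\log(M/\lambda)$. Take $E=[M]\cup\{\mathtt m,\partial\}$, so that $Q=M+2$. Let $\iota z\in E^{\mathbb Z}$ be $z$ padded with $\partial$ on both sides. The following is the hypothesis of [EA].

**Assumption 5.1.** For each $a\in[M]$ there is $f_a$ with $\|f_a\|_{\mathcal B^{(r)}_{\beta,\tau}}\le R_\lambda$ such that $\log\pi_i^\lambda(a\mid z)=f_a(\Sigma_i\iota z)$ at every context.

### 5.3 The Predictor Class

For a constant $C_{\rm tr}$, define
$$\rho_K=C_{\rm tr}R_\lambda(K+1)^\kappa2^{-\beta K},\qquad\mathcal B_{K,\lambda}=L(A_\lambda+2\rho_K+\log M).$$
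Call $(F_a)_a\in\mathcal T_K^M$ *admissible* if $F_{a,i}(\iota z)\in[-A_\lambda-\rho_K,\rho_K]$ for every $a$ and every context. The class $\mathcal P^{\rm bd}_{K,\lambda}$ consists of the predictors $p_i(\cdot\mid z)=\operatorname{Softmax}\big((F_{a,i}(\iota z))_a\big)$ given by admissible tuples.

## 6 Theoretical Results: Masked Diffusion Models

We need one lemma about the masking process, proved in Appendix B. Inequalities between predictors are understood at every context and token.

**Lemma 6.1 (Comparison of losses).** *Let $x\in\operatorname{supp}P$ and $c\ge0$.*

*(i) $J_\pi(x)=-\log P(x)$. Hence $R(\pi)=H(P)$.*

*(ii) If $p\ge e^{-c}p'$, then $J_p(x)\le J_{p'}(x)+Lc$.*

*(iii) If $p\ge e^{-c}$, then $0\le J_p(x)\le Lc$.*

**Main result.**

**Theorem 6.2 (Excess-risk bound).** *Suppose that Assumption 5.1 holds, that $C_{\rm tr}\ge3C_1$, and that (4.1) holds with $R_0=R_\lambda$. Put*
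$$V_K=M\max\{L_{\rm net},\beta K\}\,(S_{\rm net}+H_KD_K^2).$$
*For each $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\widehat p_m$ of $\widehat R_m$ over $\mathcal P^{\rm bd}_{K,\lambda}$ satisfies*
$$R(\widehat p_m)-H(P)\le L\log\frac1{1-\lambda}+2L\rho_K+7\mathcal B_{K,\lambda}\sqrt{\frac{V_K\log C_{0,K}}m}+\mathcal B_{K,\lambda}\sqrt{\frac2m\log\frac2\delta}.\tag{6.1}$$

The proof is in Appendix C.

**Recovering the original statement.** The budgets of [EA, (6.4)] are
$$L_{\rm net}=C_{\rm tr}(K+1),\qquad W_{\rm net}=C_{\rm tr}(K+1)^r,\qquad S_{\rm net}=C_{\rm tr}(K+1)^{r+1},$$
$$B_{\rm cov}=C_{\rm tr}(1\vee R_\lambda)(K+1)^3\log(K+2),$$
where $C_{\rm tr}$ is an unspecified constant depending only on $Q,\nu,r,\beta,\tau$. Take any integer
$$C_{\rm tr}\ge\max\{3C_1,\ \beta,\ (r+4)(3Q)^r\}.$$
Since $D_K\le3Q(K+1)$, $H_K\le2(K+1)$ and $K+1\ge3$, these budgets satisfy (4.1).

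They also satisfy $L_{\rm net}\ge\beta K$. Hence $V_K=ML_{\rm net}(S_{\rm net}+H_KD_K^2)$, which is the quantity used in [EA] without its universal factor $C_{\rm TS}$. In our notation, the third term of [EA, (6.6)] is
$$\frac{C_{\rm ch}\sqrt{C_{\rm TS}}}2\,\mathcal B_{K,\lambda}\sqrt{\frac{V_K}m}\left\{\sqrt{\log\Big[C_{0,K}\Big(1+\frac{8L}{\mathcal B_{K,\lambda}}\Big)\Big]}+\frac{\sqrt\pi}2\right\},$$
and the other three terms are those of (6.1). So (6.1) proves [EA, Theorem 6.3] for all $K\ge2$ and all $L,m,\lambda,\delta$, with universal constants $C_{\rm TS}=1$ and $C_{\rm ch}=14$.

**Generation error.** The learned sampler starts from the all-mask sequence at $t=1$. As $t$ decreases, it writes $a$ into a masked coordinate $i$ at rate $w(t)p_i(a\mid z)$. Let $P_p^{(\infty)}$ be its output law. The following known bound, also proved in Appendix B, transfers (6.1) to this law.

**Proposition 6.3.** *For $p\in\mathcal P^{\rm bd}_{K,\lambda}$, we have $D_{\rm KL}(P\,\|\,P_p^{(\infty)})\le R(p)-H(P)$.*

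## 7 Conclusion

The table compares the two proofs.

| Step | Proof in [EA] | Proof here |
|---|---|---|
| Excess risk | Path-space KL divergence, evaluated in two ways | Chain rule in a random order |
| Interactions | Approximate multiplication (Yarotsky, 2017) | The exact identity (A.3) |
| Attention error | Propagated through the Lipschitz constant of the network | Removed by the first ReLU |
| Class size | Cited covering theorem | Direct count of rounded weights |
| Estimation | Concentration of a supremum, chaining, an entropy integral | Hoeffding's inequality on one finite set |

We keep the standing idealization of [EA] that the empirical risk is minimized exactly. We make no claim that the rate $m^{-1/2}$ is optimal.

## References

[EA] Anonymous. Error analysis of masked discrete diffusion under low complexity structure. Submission to ICLR 2027.

P. Garg, B. Kohli and S. Sarawagi. Masked diffusion models are secretly learned-order autoregressive models. arXiv:2511.19152, 2025.

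W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

E. Hoogeboom, A. Gritsenko, J. Bastings, B. Poole, R. van den Berg and T. Salimans. Autoregressive diffusion models. *ICLR*, 2022.

J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*, 2025.

S. S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48(4), 2020.

F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.

J. Shi, K. Han, Z. Wang, A. Doucet and M. K. Titsias. Simplified and generalized masked diffusion for discrete data. *NeurIPS*, 2024.

T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*, 2019.

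A. Svete and R. Cotterell. Transformers can represent $n$-gram language models. arXiv:2404.14994, 2024.

S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.

B. Uria, I. Murray and H. Larochelle. A deep and tractable density estimator. *ICML*, 2014.

J. Wu and C. Cai. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.

A. Yang et al. The Transformer cookbook. *Transactions on Machine Learning Research*, 2026. arXiv:2510.00368.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## A Proof of Theorem 4.1 and Lemma 4.2

In this appendix, $H,D,W,S,B,G$ abbreviate $H_K,D_K,W_{\rm net},S_{\rm net},B_{\rm cov},C_{0,K}$.

### A.1 Proof of Theorem 4.1

**Truncate.** An index $\gamma$ with $\varrho(\gamma)=s$ and at most $r$ nonzero entries is specified by an entry at $\pm s$ and $r-1$ further position–value pairs, with repetitions allowed. The number of such indices is therefore at most
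$$2Q\,(Q(2s+1))^{r-1}\le(2Q)^r(s+1)^{r-1}.$$
Hölder's inequality gives $\sum_{\varrho(\gamma)=s}|d_\gamma|\le(2Q)^r(s+1)^\kappa2^{-\beta s}R_0$. Summing over $s=k+n$, $n\ge0$, and using $s+1\le(k+1)(n+1)$, we obtain
$$\sum_{\varrho(\gamma)\ge k}|d_\gamma|\le C_1R_0(k+1)^\kappa2^{-\beta k}\qquad(k\ge0).\tag{A.1}$$
As $|b_\gamma|\le1$, the case $k=0$ gives $\|f\|_\infty\le C_1R_0$. By the case $k=K$, it suffices to compute $f_K=\sum_{\varrho(\gamma)\le K}d_\gamma b_\gamma$ exactly.

**Write $f_K$ as a table.** A *pattern* is a pair $(I,\omega)$ with $I\subseteq\{-K,\dots,K\}$, $|I|\le r$ and $\omega\in E^I$. There are at most $(1+QH)^r\le D^r$ patterns. Since $b_\gamma$ depends only on the coordinates in $\operatorname{supp}\gamma$,
$$f_K(\Sigma_jY)=\sum_{(I,\omega)}c_{I,\omega}\,\mathbf 1\{Y_{j+h}=\omega_h\ \forall h\in I\},\qquad c_{I,\omega}=\sum_{\operatorname{supp}\gamma=I}d_\gamma b_\gamma(\omega).\tag{A.2}$$
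By (A.1), $|c_{I,\omega}|\le C_1R_0$.

**Fetch the window.** Index the heads by $h\in\{-K,\dots,K\}$. Let $W_{\rm emb}$ write $e_{Y_j}$ into the first $Q$ coordinates, leaving $H$ empty blocks of size $Q$ before the two positional coordinates. In head $h$:

- the key reads the positional coordinates;
- the query rotates them by $h\phi$ and multiplies them by $H^3$;
- the value copies the first $Q$ coordinates into block $h$.

Offset $s$ then has score $H^3\cos((s-h)\phi)$. For $s\ne h$, this is below the score of $s=h$ by at least $2H^3\sin^2(\pi/H)\ge8H$. The offsets $s\neq h$ thus have total weight at most $He^{-8H}<1/3$.

After attention, coordinate $y\in E$ of block $h$ equals
$$v_{h,y}=\sum_s\sigma_{h,s}\mathbf 1\{Y_{j+s}=y\}.$$
This is at least $2/3$ if $Y_{j+h}=y$, and at most $1/3$ otherwise.

**Read the table.** The number $\operatorname{ReLU}(2-3v_{h,y})$ is $0$ in the first case and at least $1$ in the second. Hence
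$$\mathbf 1\{Y_{j+h}=\omega_h\ \forall h\in I\}=\operatorname{ReLU}\Big(1-\sum_{h\in I}\operatorname{ReLU}(2-3v_{h,\omega_h})\Big).\tag{A.3}$$
Equations (A.2) and (A.3) compute $f_K(\Sigma_jY)$ with three affine maps. The hidden widths are at most $D^r$, and the number of nonzero parameters is at most
$$2QH+(r+1)D^r+D^r\le(r+4)D^r.$$
Every parameter of the Transformer has size at most $\max\{H^3,C_1R_0\}$.

If $L_{\rm net}>3$, split (A.2) by the sign of $c_{I,\omega}$ into a difference of two nonnegative sums, and let the third map output both. Carry them through identity layers and subtract in the last map. Each added layer uses two nonzero parameters, so the network lies in $\mathcal T_K$ by (4.1). ∎

### A.2 Proof of Lemma 4.2

Pad all hidden layers with zeros to width $W$. By (4.1), $W\ge D\ge H\ge5$, $B\ge1$ and $G\ge40DWB$. The parameters form a vector $\theta\in[-B,B]^n$ with
$$n\le DQ+3HD^2+L_{\rm net}W(W+1)\le G^2 .$$
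For members of $\mathcal T_K$, at most $k=S+4HD^2$ entries of $\theta$ are nonzero.

**Dependence on the weights.** Fix $j$ and $Y$, and view each scalar computed by the network as a function of $\theta$ on the cube. Put $[v]=\sup|v|+\operatorname{Lip}(v)$, with the Lipschitz constant taken for the $\ell^\infty$ distance. Then
$$[v+v']\le[v]+[v'],\qquad[vv']\le[v][v'],\qquad[\operatorname{ReLU}(v)]\le[v].$$
A softmax coordinate $\sigma$ has gradient of $\ell^1$ norm $2\sigma(1-\sigma)\le1$ with respect to the scores $v_s$. So $[\sigma]\le1+\max_s[v_s]$.

Each parameter has norm at most $2B$. An affine layer therefore multiplies any bound $\Lambda\ge1$ on the norms of its inputs by at most $2B(W+1)\le G$. Going through the network gives these bounds on each coordinate:

| Quantity | Bound on $[\,\cdot\,]$ |
|---|---|
| Embedding | $3B\le G$ |
| Queries, keys and values | $G^2$ |
| Attention weights | $1+DG^4\le G^5$ |
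| Attention output | $G+H^2G^7\le G^8$ |
| $F_j(Y)$ | $G^{L_{\rm net}+8}$ |

**Count the cells.** Put $\Delta=\eta G^{-L_{\rm net}-8}$, and group the parameter vectors by the entrywise integer part $\lfloor\theta/\Delta\rfloor$. By the last row of the table, each group gives a set of functions of diameter at most $\eta$.

The integer vector has at most $k$ nonzero entries, and each entry takes at most $2B/\Delta+2\le G/\Delta$ values. It is specified by a list of $k$ position–value pairs. The number of groups is therefore at most $(G^3/\Delta)^k=(G^{L_{\rm net}+11}/\eta)^k$. ∎

## B Proof of Lemma 6.1 and Proposition 6.3

*Proof of Lemma 6.1.* Let $\xi_1,\dots,\xi_L$ be independent with density $-\alpha'$ on $[0,1]$. Let $Z^i$ be $x$ with the coordinates $\{j:\xi_j\le\xi_i\}$ masked. Given $\xi_i=t$, coordinate $i$ is masked, and the others are masked independently with probability $1-\alpha_t$. So, when $z_i=\mathtt m$,
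$$\mathbb P(Z^i=z)=\int_0^1(-\alpha_t')\frac{q_t(z\mid x)}{1-\alpha_t}\,dt=\int_0^1w(t)q_t(z\mid x)\,dt .$$
Consequently
$$J_p(x)=\mathbb E_\xi\sum_{i=1}^L-\log p_i(x_i\mid Z^i),\tag{B.1}$$
which gives (ii) and (iii).

The $\xi_i$ are almost surely distinct. If the coordinates are listed by decreasing $\xi_i$, then $Z^i$ shows exactly those that precede $i$. The chain rule gives $\prod_i\pi_i(x_i\mid Z^i)=P(x)$, which proves (i). ∎

*Proof of Proposition 6.3.* The sampler unmasks each masked coordinate at total rate $w(t)$, whatever the state. The unmasking times are therefore independent, and a coordinate is still masked at time $t$ with probability $\exp(-\int_t^1w)=1-\alpha_t$. These times thus have the law of $\xi$. Conditioning on them and applying Jensen's inequality to (B.1),
$$P_p^{(\infty)}(x)=\mathbb E_\xi\prod_ip_i(x_i\mid Z^i)\ge e^{-J_p(x)}.$$
Take logarithms and average over $x\sim P$. ∎

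## C Proof of Theorem 6.2

Write $G=C_{0,K}$, $\mathcal B=\mathcal B_{K,\lambda}$ and $\mathcal P=\mathcal P^{\rm bd}_{K,\lambda}$, and put
$$\varepsilon=C_1R_\lambda(K+1)^\kappa2^{-\beta K}\le\rho_K/3 .$$
Comparing numerators and denominators shows that
$$\|v-v'\|_\infty\le\varepsilon\quad\Longrightarrow\quad\operatorname{Softmax}(v)\ge e^{-2\varepsilon}\operatorname{Softmax}(v').\tag{C.1}$$

**Construct a good predictor.** Apply Theorem 4.1 to each $f_a$. The resulting logits are within $\varepsilon$ of $\log\pi^\lambda\in[-A_\lambda,0]$, so they define some $p^*\in\mathcal P$. By (C.1),
$$p^*\ge e^{-2\varepsilon}\pi^\lambda\ge e^{-2\varepsilon}(1-\lambda)\pi.$$
Lemma 6.1(i) and (ii) give
$$R(p^*)-H(P)\le L\log\frac1{1-\lambda}+2L\varepsilon.\tag{C.2}$$

**Choose one grid.** At any context, some token has $\pi^\lambda\le1/2$. Hence $C_1R_\lambda\ge\max_a\|f_a\|_\infty\ge\log2>1/2$. With $\bar L=\max\{L_{\rm net},\beta K\}\ge3$, it follows that
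$$\eta:=G^{-\bar L-1}\le2^{-\beta K-1}\le\varepsilon .$$
Apply Lemma 4.2 with this $\eta$ to each of the $M$ branches. From every product of cells that contains an admissible tuple, select one such tuple. This gives a deterministic set $\mathcal N\subseteq\mathcal P$ with
$$\log|\mathcal N|\le M(S_{\rm net}+4H_KD_K^2)(2\bar L+12)\log G\le24V_K\log G.\tag{C.3}$$
By (C.1) and Lemma 6.1(ii), every $p\in\mathcal P$ has a representative $p'\in\mathcal N$ with $|J_p-J_{p'}|\le2L\varepsilon$ on $\operatorname{supp}P$.

**Apply Hoeffding's inequality.** Admissibility gives $p\ge e^{-A_\lambda-2\rho_K}/M$ for every $p\in\mathcal P$. So $0\le J_p\le\mathcal B$ by Lemma 6.1(iii).

Hoeffding's inequality (1963) states that an average of $m$ independent $[0,\mathcal B]$-valued variables deviates from its mean by more than $\zeta$, in a prescribed direction, with probability at most $e^{-2m\zeta^2/\mathcal B^2}$. Take
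$$\zeta=\mathcal B\sqrt{\frac{\log(2|\mathcal N|/\delta)}{2m}} .$$
By a union bound over $|\mathcal N|+1\le2|\mathcal N|$ events, with probability at least $1-\delta$,
$$\widehat R_m(p^*)\le R(p^*)+\zeta\qquad\text{and}\qquad R(p')\le\widehat R_m(p')+\zeta\quad\text{for all }p'\in\mathcal N .$$

**Combine the bounds.** On this event, let $p'$ be the representative of $\widehat p_m$. Since $\widehat R_m(\widehat p_m)\le\widehat R_m(p^*)$,
$$\begin{aligned}R(\widehat p_m)&\le R(p')+2L\varepsilon\le\widehat R_m(p')+\zeta+2L\varepsilon\\&\le\widehat R_m(\widehat p_m)+\zeta+4L\varepsilon\le R(p^*)+2\zeta+4L\varepsilon .\end{aligned}$$
Together with (C.2) and $6\varepsilon\le2\rho_K$, this yields
$$R(\widehat p_m)-H(P)\le L\log\frac1{1-\lambda}+2L\rho_K+2\zeta .$$
Finally, (C.3) gives
$$2\zeta\le\mathcal B\sqrt{\frac{48V_K\log G}m}+\mathcal B\sqrt{\frac2m\log\frac2\delta},$$
and $\sqrt{48}<7$. This proves (6.1). ∎
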